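# The Dynamic Range of Convex-Penalized Likelihood Decoders for Saturated Compressive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Srivastava and Rajwade recover a sparse signal from noisy, saturated measurements by adding an $\ell_1$ penalty to the exact negative log-likelihood. We ask how strong a signal such a decoder can reproduce, and whether another convex penalty would extend its range. For Gaussian sensing matrices we show that the decoder itself saturates: whatever the data, its output is capped at a level that grows only as the cube root of the number of measurements. We then find the recovery threshold in the sparse limit, with its sharp constant. For $s$ nonzero entries of equal magnitude and a fixed saturation rate, it is asymptotic to $2s\log(n/s)/q$, where $q$ is the fraction of measurement *energy* that is unsaturated. If a small fraction $p$ of the measurements is unsaturated, then $q\sim\pi p^3/6$. Finally, we prove that no convex penalty lowers the threshold, even one that is asymmetric and built with knowledge of all the signal's magnitudes. For equal magnitudes we also obtain an error floor that does not vanish with the noise.

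## 1 Introduction

A compressive sensor with range $[-\tau,\tau]$ records

$$y_i=\mathcal C(A^ix+\eta_i),\qquad i=1,\dots,m.$$

Here $x\in\mathbb R^n$ has $s$ nonzero entries, $A^i$ is the $i$th row of the sensing matrix, the $\eta_i$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\mathcal C$ clips to $[-\tau,\tau]$. We take the entries of $A$ to be independent $\mathcal N(0,1)$ variables. The normalization $\mathcal N(0,1/m)$ used in [1] only rescales $\tau$ and $\sigma$.

The likelihood maximization (LM) estimator of [1] is analysed there through a restricted eigenvalue of the unsaturated rows. Those rows are selected by the signal. When the signal is strong they are nearly orthogonal to it, so the likelihood offers little resistance to a shrinkage of $x$. This is also the direction in which the penalty pulls.

**Problem statement:** Given $m$ and $\tau$, which signals can LM reconstruct? Can this set be enlarged by replacing the $\ell_1$ norm with any other convex penalty?

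### 1.1 Previous Work

Saturation rejection (SR) and saturation consistency (SC) were introduced in [2]. Foucart and Needham [3] proved exact $\ell_1$ recovery for signals of small magnitude and approximate recovery for larger ones. Foucart and Li [4] added noise. These works and [1] give sufficient conditions.

The closest work is that of Abdalla, Freeman, Ramos and Taylor [5, Theorem 1.10]. With clipping level $b$ on the unit ball, they prove stable injectivity on sparse vectors from $Cb^{-1}\log(1/b)\,s\log(en/s)$ measurements. For effectively sparse vectors they need $b^{-3}$ in place of $b^{-1}$, and they attribute the increase to the complexity of that larger set. We show that every convex penalty pays the cubic price even on a typical *exactly* sparse signal. The price has no factor $\log(1/b)$, and we determine its constant.

The exponent $1/3$ is known in one-bit sensing. It occurs for the maximum $\ell_1$-margin classifier [6], which Stojanovic, Donhauser and Yang [7] showed does not adapt to exact sparsity. Lower bounds for approximately sparse signals are given in [8]. These results concern direction estimation, for a particular estimator or a larger signal class.

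Without saturation, the $\ell_1$ threshold $2s\log(n/s)$ is classical [9, 10]. Chen, Lai and Maleki [11] found a threshold for phase-only sensing that depends on $\|x\|_1/\|x\|_2$, as ours does. Celentano and Montanari [12] proved lower bounds for a broad class of convex penalties in the linear model with $m$ proportional to $n$. Our converses use different arguments and cover all closed convex penalties. The gap they exhibit grows polynomially with the signal strength.

Sec. 2 states the results, Sec. 3 evaluates the threshold, and Sec. 4 concludes. The proofs are in Sec. 5.

## 2 Main Results

### 2.1 Cost function and its properties

Let $U=\{i:|y_i|<\tau\}$, let $A_U$ be the corresponding rows of $A$, and put $\chi_i=\operatorname{sign}(y_i)$. For $\sigma>0$ the data fidelity function of [1] is

$$L(z)=\frac1{2\sigma^2}\sum_{i\in U}(y_i-A^iz)^2-\sum_{i\notin U}\log\Phi\Big(\frac{\chi_iA^iz-\tau}{\sigma}\Big),$$

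where $\Phi$ and $\phi$ denote the standard normal distribution function and density. Each term is convex [1]. For $\sigma=0$ we set $L(z)=0$ if $\mathcal C(Az)=y$, and $L(z)=\infty$ otherwise.

A *penalty* is a lower semicontinuous convex function $f:\mathbb R^n\to(-\infty,\infty]$. An *$f$-estimate* is a minimizer of $L+f$ with finite value. An *LM estimate* is the case $f=\lambda\|\cdot\|_1$ with $\lambda>0$. For $\sigma=0$ this is the SC estimator.

Write $R=\|x\|_2$, $u=x/R$ and $\kappa=\|u\|_1^2\in[1,s]$. We call $x$ *flat* if its nonzero entries have equal magnitude, that is, if $\kappa=s$. For independent $g\sim\mathcal N(0,1)$ and $\eta\sim\mathcal N(0,\sigma^2)$, define

$$p=P(|Rg+\eta|<\tau),\qquad q=E\big[g^2\,\mathbf 1\{|Rg+\eta|<\tau\}\big].$$

These are the unsaturated fractions by count and by energy. The threshold is

$$m_*=2\Big(\frac{s-\kappa}{p}+\frac{\kappa}{q}\Big)\log\frac n{s_*},\qquad\text{where}\quad s_*=s+\Big(\frac pq-1\Big)\kappa. \tag{1}$$

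Thus $pm_*=2s_*\log(n/s_*)$.

All parameters, including $f$, may vary as $n\to\infty$, except for two fixed numbers $\varepsilon,\nu\in(0,1)$. Constants $c,C>0$ depend at most on these two. We write "w.h.p." for "with probability tending to one". For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

### 2.2 Theoretical Analysis

We use two known results. Let $B$ be the Euclidean unit ball. For a compact set $\mathcal T\subset\mathbb R^n$ and a standard Gaussian vector $\xi$, let $w(\mathcal T)=E\max_{z\in\mathcal T}\langle\xi,z\rangle$.

**Theorem T1** (Gordon's inequality [13] with Gaussian concentration)**:** Let $W$ be an $N\times n$ standard Gaussian matrix and let $t>0$. Each of the following holds with probability at least $1-e^{-t^2/2}$.

(i) If $\mathcal T$ consists of unit vectors, then $\min_{z\in\mathcal T}\|Wz\|_2\ge\sqrt{N-1}-w(\mathcal T)-t$.

(ii) If $\mathcal T\subset\rho B$, then $\min_{\|\psi\|_2=1}\max_{z\in\mathcal T}\langle\psi,Wz\rangle\ge w(\mathcal T)-\rho(\sqrt N+t)$. If $\mathcal T$ is convex and this bound is positive, $W\mathcal T$ therefore contains the centred ball of that radius. ∎

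**Theorem T2** (Talagrand; see [14, Sec. 8.6])**:** If a centred process satisfies $\|X_z-X_{z'}\|_{\psi_2}\le\|z-z'\|_2$ on $\mathcal T$, then $E\sup_{z\in\mathcal T}X_z\le Cw(\mathcal T)$. ∎

Our first theorem bounds every output of LM. It assumes no model for the data.

**Theorem 1 (the decoder saturates):** Let $m\le n^{1-\nu}$. W.h.p. the matrix $A$ has the following property. For all $\tau,\lambda>0$, all $\sigma\ge0$ and all $y\in[-\tau,\tau]^m$, every LM estimate satisfies

$$\|\hat x\|_1^2\,\|\hat x\|_2\le \frac{C\,T^3m}{\log n},\qquad T=\tau+\sigma\sqrt{2\log\Big(e+\frac n{\sigma\lambda}\Big)}.$$

For $\sigma=0$ we take $T=\tau$. ∎

The next two theorems locate the threshold.

**Theorem 2 (recovery above $m_*$):** Let $x$ be deterministic, $n/s_*\to\infty$ and $m\ge(1+\varepsilon)m_*$. If $\sigma=0$, then w.h.p. $x$ is the unique LM estimate. If $\sigma>0$, then w.h.p. every LM estimate with $\lambda\ge C\sqrt{m\log n}/\sigma$ satisfies

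$$\|\hat x-x\|_2\le\frac{C\lambda\sigma^2\sqrt{s_*}}{m\sqrt{pq}}.\qquad∎$$

**Theorem 3 (no convex penalty recovers below $m_*$):** Let $\sigma=0$. Form $x$ by placing any prescribed magnitudes $\mu_1,\dots,\mu_s>0$ at uniformly random distinct positions, with uniformly random signs, independently of $A$. Let $n/s_*\to\infty$ and $m\le(1-\varepsilon)m_*$. For every deterministic penalty $f$, the probability that $x$ is the unique $f$-estimate tends to zero. ∎

The penalty may depend on $n$, $m$, $\tau$ and all the $\mu_j$. For flat signals we can also bound the size of the error, with or without noise. Put $D=s\log(n/s)$, and let $q_0$ be the value of $q$ at $\sigma=0$.

**Theorem 4 (error floor):** Let $x$ be uniform on the flat $s$-sparse vectors of norm $R$, independently of $A$ and the noise. Assume

$$n/s\to\infty,\qquad D\le m\le s(n/s)^{1-\nu},\qquad mq_0\le(1-\varepsilon)\,2s\log(n/m).$$

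There is $c_0=c_0(\varepsilon,\nu)>0$ such that, with $r=c_0R(D/m)^{1/3}$, the following hold w.h.p. for each deterministic penalty $f$.

(a) If $\sigma=0$ and an $f$-estimate exists, then some $f$-estimate has $\|\hat x-x\|_2>r$.

(b) If $0<\sigma\le r$, then every $f$-estimate has $\|\hat x-x\|_2>r$ or $L(\hat x)\le me^{-r^2/(2\sigma^2)}$.

(c) If $R\ge\tau$ and $0<\sigma\le r/(3\sqrt{\log m})$, then every $f$-estimate has $\|\hat x-x\|_2\ge cR\sqrt{D/n}$. ∎

For small $\sigma$, the second alternative in (b) says that $\hat x$ interpolates the noise almost perfectly. Part (c) shows that even such an estimate does not approach $x$ as $\sigma\to0$.

If all signals must be recovered, the cubic law also holds for penalties designed with knowledge of $A$.

**Theorem 5 (penalties that depend on the matrix):** Let $\sigma=0$, $s<m\le n^{1-\nu}$ and $m\le c(R/\tau)^3s\log n$. W.h.p. $A$ is such that no penalty $f$ makes every flat $s$-sparse vector of norm $R$ the unique $f$-estimate from its own measurements. ∎

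**Observations related to the bounds:**

1. *The range is a cube root.* For flat $x$ we have $\langle\hat x,u\rangle\le\min(\|\hat x\|_2,\|\hat x\|_1/\sqrt s)$. Theorem 1 then gives $\langle\hat x,u\rangle\le CT(m/(s\log n))^{1/3}$, however large $R$ is. For $\sigma=0$ and $R\ge\tau$ we have $q\ge c(\tau/R)^3$, so Theorem 2 shows that this order is attained when $m\ge Cs\log n$.

2. *The constant.* For flat $x$, $\sigma=0$ and $R/\tau\to\infty$, Eqn. (1) becomes
$$m_*\sim3\sqrt{2\pi}\,(R/\tau)^3\,s\log\frac{n\tau^2}{sR^2}.$$
If $R/\tau=(n/s)^{o(1)}$, the logarithms in (1) and in Theorem 4 are asymptotically equal. The error floor then holds up to the same sharp threshold.

3. *SR and SC share the threshold.* For $\sigma=0$ the proof of Theorem 2 uses only the unsaturated rows, whereas Theorem 3 allows all the constraints.

4. *The information is present in the data.* Let $x$ be flat and $\sigma=0$. The vector $A^t\chi/m$ has mean $\sqrt{2/\pi}\,u$ and maximal entrywise deviation $O(\sqrt{\log n/m})$. Thresholding it gives the signed support once $m\ge Cs\log n$. One unsaturated measurement then gives $R$, and one exists w.h.p. if $m\tau/R\to\infty$. The cubic law is therefore a limitation of convex-penalized likelihood, and not of efficient decoding in general.

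## 3 Numerical Values

Take flat signals, $\sigma=0$ and a fixed saturation rate, and let $n/s\to\infty$. Saturation then multiplies the required number of measurements by $1/q$, where $q=p-2b\phi(b)$ and $b=\tau/R$. Counting the unsaturated measurements would suggest the factor $1/p$. The table evaluates both formulas; it does not report simulations. The rates 15% and 35% are used in the experiments of [1].

| Saturated fraction | 5% | 15% | 35% | 50% |
|---|---|---|---|---|
| Factor from counting, $1/p$ | 1.05 | 1.18 | 1.54 | 2.00 |
| Actual factor, $1/q$ | 1.39 | 2.26 | 5.95 | 14.0 |

## 4 Conclusion

The LM decoder has a dynamic range of its own, which grows as $m^{1/3}$. Its recovery threshold is Eqn. (1), and no other convex penalty improves the leading constant. We do not claim that the error bounds in Theorems 2 and 4 are tight. It also remains open whether a penalty depending on $A$ can beat the cubic law for *most* signals; Theorem 5 excludes this only for *all* signals.

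## 5 Appendix

### 5.1 Three lemmas

From now on $g=Au$, $N=|U|$, and $S$ is the support of $x$. We also put

$$v=q/p,\qquad \Pi=I-uu^t,\qquad\Sigma=\Pi+v\,uu^t,\qquad\|z\|_\Sigma=\|\Sigma^{1/2}z\|_2.$$

Given $x$, the matrix $A\Pi$ is independent of $(g,\eta)$, and $(g,\eta)$ determines $U$.

**Lemma 1:** We have $v\le1$. If $mp\to\infty$, then $N=(1+o(1))mp$ and $\|g_U\|_2^2=(1+o(1))Nv$.

**Proof:** Given $i\in U$, the density of $g_i$ is proportional to $\phi(t)P(|Rt+\eta_i|<\tau)$. The second factor is nonincreasing in $|t|$, so the second moment $v$ is at most 1. The density is log-concave, so its fourth moment is at most $Cv^2$. Hence $\|g_U\|_2^2$ has mean $mpv$ and variance at most $Cmpv^2$. Apply Chebyshev's inequality to it and to the binomial variable $N$. ∎

The next lemma is a form of the known quotient property of Gaussian matrices [15]. We include the proof because we need the constant.

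**Lemma 2:** Let $W$ be a $k\times n$ standard Gaussian matrix. Let $\mathcal E$ be a set of signed coordinate vectors with $|\mathcal E|/k\to\infty$. W.h.p. every vector of norm at most $(1-o(1))\sqrt{2\log(|\mathcal E|/k)}$ equals $Wh$ for some $h\in\operatorname{conv}\mathcal E$ with $\|h\|_\infty\le1/k$.

**Proof:** Choose $k$ blocks of $j=\lfloor|\mathcal E|/(2k)\rfloor$ elements of $\mathcal E$, all on distinct coordinates. Let $\mathcal T$ be the convex hull of the averages formed from one element of each block. Then $\mathcal T\subset k^{-1/2}B$, and its elements have entries of size at most $1/k$. Its width is the expected maximum of $j$ independent standard normals, which is $(1+o(1))\sqrt{2\log j}$. Apply T1(ii) with $t=(\log j)^{1/4}$. ∎

**Lemma 3:** Let $m\le n$ and $N_T(z)=\#\{i:|A^iz|\le T\}$. W.h.p., for all $z\ne0$, $T>0$ and $M\ge1$,

$$T\sqrt{N_T(z)}\le C\sqrt{\frac{MmT^3}{\|z\|_2}}+\frac CM\,\|z\|_1\sqrt{\log n}. \tag{2}$$

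**Proof:** Since $N_T\le N_{MT}$, the case $M=1$ applied at level $MT$ implies the general case. By homogeneity assume $\|z\|_2=1$. If $T\ge1$ or $T\le m^{-1/2}$, the claim follows from $N_T\le m$. It remains to treat $O(\log^2n)$ dyadic pairs $(T,b)$, uniformly over $\mathcal T_b=\{\|z\|_2=1,\ \|z\|_1\le b\}$.

The function $F(a)=\big(\sum_i(2T-|a_i|)_+^2\big)^{1/2}$ is 1-Lipschitz and satisfies $F(Az)\ge T\sqrt{N_T(z)}$. The mean of $F(Az)$ is the same for all unit $z$, and is at most $\sqrt{8mT^3}$.

We use an argument of Schechtman [16]. For unit $z,z'$, the vectors $A(z+z')$ and $A(z-z')$ are independent. Given the first, $F(Az)-F(Az')$ is an odd, $\|z-z'\|_2$-Lipschitz function of a standard Gaussian vector. Its $\psi_2$ norm is thus at most $C\|z-z'\|_2$. By T2,

$$E\sup_{z\in\mathcal T_b}F(Az)\le\sqrt{8mT^3}+Cb\sqrt{\log n}.$$

The supremum is 1-Lipschitz in $A$, so it exceeds its mean by $\sqrt{2\log n}$ with probability at most $1/n$. A union bound over the pairs finishes the proof. ∎

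### 5.2 Proof of Theorem 1: Saturation of the decoder

Lemma 2, applied to all $2n$ signed coordinate vectors, gives w.h.p.

$$\|A^t\psi\|_\infty\ge c\sqrt{\log n}\,\|\psi\|_2\quad\text{for all }\psi.$$

Fix $A$ with this property and with (2). Let $\hat x\ne0$ be an LM estimate and put $a=A\hat x$.

Optimality gives a vector $\psi$ with $A^t\psi\in\lambda\,\partial\|\hat x\|_1$. For $\sigma>0$, $-\psi$ is the gradient of the loss with respect to $a$. For $\sigma=0$, $\psi$ is a multiplier of the linear program. In both cases

$$\lambda\|\hat x\|_1=\langle\psi,a\rangle,\qquad\|\psi\|_2\le C\lambda/\sqrt{\log n}.$$

**Claim:** If $|a_i|>T$, then $\psi_ia_i\le T\lambda/n$.

For $\sigma=0$ the $i$th constraint is inactive, so $\psi_i=0$. Let $\sigma>0$. If $i\in U$, then $\psi_ia_i=(y_i-a_i)a_i/\sigma^2\le0$. If $i\notin U$, then

$$\psi_i=\frac{\chi_i\,\phi(\zeta)}{\sigma\,\Phi(\zeta)},\qquad\zeta=\frac{\chi_ia_i-\tau}{\sigma}.$$

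So either $\psi_ia_i\le0$, or $\zeta>t:=(T-\tau)/\sigma\ge1$. The function $(\tau+\sigma\zeta)\phi(\zeta)$ decreases on $[1,\infty)$. In the second case we thus have $\psi_ia_i\le2T\phi(t)/\sigma\le T\lambda/n$. This proves the claim.

Applying the Cauchy–Schwarz inequality to the remaining rows,

$$\|\hat x\|_1\le CT\sqrt{N_T(\hat x)/\log n}+Tm/n.$$

Insert (2), with a constant $M$ large enough to absorb its last term into the left side. This gives

$$\|\hat x\|_1\le C\sqrt{\frac{mT^3}{\|\hat x\|_2\log n}}+\frac{2Tm}n.$$

If the first term is the larger, the theorem follows by squaring. Otherwise $\|\hat x\|_1^2\|\hat x\|_2\le(4Tm/n)^3\le64T^3m/\log n$. ∎

### 5.3 Proof of Theorem 2: Recovery above the threshold

#### 5.3.1 Curvature of the unsaturated rows

Put $k_0=\sqrt{1+\varepsilon/2}$ and $\mathcal K=\{\Delta:\|\Delta_{S^c}\|_1\le k_0\|\Delta_S\|_1\}$. We show that w.h.p.

$$\|A_U\Delta\|_2\ge c\sqrt{mp}\,\|\Delta\|_\Sigma\quad\text{for all }\Delta\in\mathcal K. \tag{3}$$

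Every sign vector $\zeta$ supported on $S$ has $\zeta^t\Sigma^{-1}\zeta=s+(1/v-1)\langle\zeta,u\rangle^2\le s_*$. Therefore

$$\|\Delta_S\|_1\le\sqrt{s_*}\,\|\Delta\|_\Sigma. \tag{4}$$

Let $\mathcal T=\{\Sigma^{1/2}\Delta:\Delta\in\mathcal K,\ \|\Delta\|_\Sigma=1\}$. The map $\Sigma^{1/2}$ leaves the coordinates outside $S$ unchanged. So each $h\in\mathcal T$ is a unit vector with $\|h_{S^c}\|_1\le k_0\sqrt{s_*}$.

Take $t=\sqrt{2\log(n/s_*)}$. Using $|\xi_j|\le t+(|\xi_j|-t)_+$ and $E(|\xi_j|-t)_+^2\le e^{-t^2/2}$, we get

$$w(\mathcal T)\le\sqrt s+k_0t\sqrt{s_*}+\sqrt{ne^{-t^2/2}}=(k_0+o(1))\sqrt{pm_*}.$$

Since $mp\ge pm_*\to\infty$, Lemma 1 applies. Condition on $(g,\eta)$ and let $W$ be an $N\times n$ standard Gaussian matrix. As $k_0^2<1+\varepsilon$, T1(i) gives (3) with $W\Sigma^{1/2}$ in place of $A_U$.

Now put $g'=Wu$. The matrix $W\Pi$ is independent of $g'$, and its law is invariant under rotations on the left. Hence the random function $\Delta\mapsto\|A_U\Delta\|_2$ has the law of

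$$\Delta\mapsto\Big\|\frac{\|g_U\|_2}{\|g'\|_2}\langle u,\Delta\rangle\,g'+W\Pi\Delta\Big\|_2.$$

The vector inside differs from $W\Sigma^{1/2}\Delta$ by a vector of norm

$$\big|\|g_U\|_2-\sqrt v\|g'\|_2\big|\,|\langle u,\Delta\rangle|=o(\sqrt{Nv})\,|\langle u,\Delta\rangle|\le o(\sqrt N)\|\Delta\|_\Sigma.$$

This proves (3).

#### 5.3.2 The reconstruction error

Let $\Delta=\hat x-x$. If $\sigma=0$, then $\|\hat x\|_1\le\|x\|_1$ gives $\Delta\in\mathcal K$. Also $A_U\Delta=0$, so (3) gives $\Delta=0$.

If $\sigma>0$, differentiation shows that $\nabla L(x)=-\sigma^{-2}E[A^t\eta\mid A,y]$. By Jensen's inequality, given $A$, its $j$th entry is sub-Gaussian with parameter $\|A_j\|_2/\sigma$, where $A_j$ is the $j$th column. Since $m\ge2s_*\log(n/s_*)\ge2\log n$, w.h.p. all columns have norm at most $C\sqrt m$. Hence w.h.p.

$$\|\nabla L(x)\|_\infty\le C\sqrt{m\log n}/\sigma\le\delta\lambda,$$

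where $\delta$ is defined by $(1+\delta)/(1-\delta)=k_0$.

The saturated terms of $L$ are convex, so $L(\hat x)-L(x)\ge\langle\nabla L(x),\Delta\rangle+\|A_U\Delta\|_2^2/(2\sigma^2)$. Optimality of $\hat x$ then gives

$$\frac{\|A_U\Delta\|_2^2}{2\sigma^2}\le\lambda\big[(1+\delta)\|\Delta_S\|_1-(1-\delta)\|\Delta_{S^c}\|_1\big].$$

Thus $\Delta\in\mathcal K$. By (3) and (4), $\|\Delta\|_\Sigma\le C\lambda\sigma^2\sqrt{s_*}/(mp)$. Finally, $\|\Delta\|_2\le\|\Delta\|_\Sigma/\sqrt v$. ∎

### 5.4 Proof of Theorem 3: Failure of every convex penalty

Adding rows cannot destroy unique recovery, so assume $m=\lfloor(1-\varepsilon)m_*\rfloor$. Put $\ell=\log(n/s_*)$. By Lemma 1,

$$N=(1-\varepsilon+o(1))\,2s_*\ell=o(n).$$

#### 5.4.1 Directions in which the penalty does not increase

Write $x=\sum_j\mu_jb_j$, where the $b_j$ are signed coordinate vectors. Let $\mathcal E_j$ be the set of signed coordinate vectors $b$ supported outside $S$ such that

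$$f\big(x+\mu_j(b-b_j)\big)\le f(x).$$

Given the other $b_k$, the vector $b_j$ is uniform on $2(n-s+1)\ge n$ candidates. Order the candidates by the resulting value of $f$, breaking ties in a fixed way. The rank of $b_j$ is then uniform, and every earlier candidate except $-b_j$ lies in $\mathcal E_j$. Hence, whatever $f$ is,

$$P(|\mathcal E_j|\le k)\le(k+2)/n. \tag{5}$$

So all the $\mathcal E_j$ are nonempty with probability at least $1-2s/n$, and we work on this event. Integrating (5) also gives $E\big[|\mathcal E_j|^{-1/2};\,\mathcal E_j\ne\emptyset\big]\le C/\sqrt n$.

#### 5.4.2 A combination that the unsaturated rows do not see

Define

$$\alpha_j=1+(1/v-1)\sqrt\kappa\,\mu_j/R>0,\qquad d=\sum_j\alpha_jb_j=\Sigma^{-1}\operatorname{sign}(x).$$

Then $\sum_j\alpha_j=\|d\|_\Sigma^2=s_*$. We have $A_Ud=\langle u,d\rangle g_U+A_U\Pi d$. Given $(x,g)$, the last term is $\mathcal N(0,\|\Pi d\|_2^2I_N)$. Lemma 1 therefore gives

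$$\|A_Ud\|_2=(1+o(1))\sqrt{Ns_*}=\big(\sqrt{1-\varepsilon}+o(1)\big)\,s_*\sqrt{2\ell}. \tag{6}$$

Put $\rho=(1-\varepsilon/4)\sqrt{2\ell}$. Call $j$ *good* if $A_U\operatorname{conv}\mathcal E_j\supseteq\rho B$, and *bad* otherwise. Given $(x,g)$, the columns of $A_U$ outside $S$ are standard Gaussian. By (5), w.h.p. $|\mathcal E_j|\ge n/\ell$, and then $\log(|\mathcal E_j|/N)\ge(1-o(1))\ell$. By Lemma 2, each $j$ is good with probability $1-o(1)$, uniformly in $j$. Markov's inequality yields

$$\alpha:=\sum_{j\text{ good}}\alpha_j=(1-o(1))s_*.$$

Let $\bar h_j$ be the average of $\mathcal E_j$. Its norm is at most $|\mathcal E_j|^{-1/2}$, so the conditional mean of $\|A_U\bar h_j\|_2$ is at most $\sqrt{N/|\mathcal E_j|}$. By Markov's inequality again,

$$\sum_{j=1}^s\alpha_j\|A_U\bar h_j\|_2=O\big(s_*\sqrt{N/n}\big)=o(s_*).$$

For bad $j$ set $h_j=\bar h_j$, and let $a=A_Ud-\sum_{j\text{ bad}}\alpha_jA_Uh_j$. Since $\sqrt{1-\varepsilon}<1-\varepsilon/4$, Eqn. (6) gives $\|a\|_2\le\alpha\rho$ w.h.p. For each good $j$ we can thus choose $h_j\in\operatorname{conv}\mathcal E_j$ with $A_Uh_j=a/\alpha$.

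The vector $\Delta=\sum_j\alpha_j(h_j-b_j)$ satisfies $A_U\Delta=0$ and $\Delta_S=-d\ne0$. It is a nonnegative combination of differences $x'-x$ with $f(x')\le f(x)$. By convexity, $f(x+t\Delta)\le f(x)$ for small $t>0$.

Almost surely $|A^ix|>\tau$ on every saturated row. So $x+t\Delta$ is also consistent with $y$ for small $t$, and $x$ is not the unique $f$-estimate. ∎

### 5.5 Proof of Theorem 4: The error floor

Let $\mathcal X$ be the set of flat $s$-sparse vectors of norm $R$, and put $\Lambda=\log(n/m)$. The hypotheses give

$$\nu D\le s\Lambda\le D,\qquad\Lambda\to\infty,\qquad m/s\to\infty,\qquad r\le c_0R.$$

Also $\log|\mathcal X|\le(1+o(1))D$.

Fix $\theta\in(0,1/4]$ with $(1+\theta)^2(1-2\theta)^{-3}(1-\varepsilon)\le1-\varepsilon/2$. We take $c_0\le\theta^2/4$, and decrease it below in terms of $\varepsilon$ and $\nu$ only. Fix also $\beta\in(0,1)$. We prove the conclusions with probability at least $1-\beta-o(1)$. This suffices because $c_0$ does not depend on $\beta$.

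For each $x'\in\mathcal X$, let $z_{x'}$ minimize $f$ on the ball $x'+rB$. Let $\mathcal G$ consist of the $\lceil\beta|\mathcal X|\rceil$ signals with the smallest values $f(z_{x'})$, and put $\beta'=|\mathcal G|/|\mathcal X|$. Let $K$ be the convex hull of the points $z_{x'}$, $x'\in\mathcal G$, and let $\bar z$ be their average. These objects are deterministic. With probability $1-\beta-o(1)$ we have $x\notin\mathcal G$, and then

$$f\le f(z_x)\quad\text{on }(1-\theta)z_x+\theta K. \tag{7}$$

A uniform element of $\mathcal X$ has second moment matrix $R^2I/n$. The average of $\mathcal G$ therefore has norm at most $R/\sqrt{\beta n}$. Since $r\ge c_0Rn^{-1/3}$, we get $\|\bar z\|_2\le2r$ for large $n$.

#### 5.5.1 The image of $K$ contains a large ball

Put $\rho=R\sqrt{s/m}\,\Lambda^{1/4}$ and $H=(K-\bar z)\cap\rho B$. Note that $\rho=o(R)$, because $m\ge D$.

**Claim 1:** W.h.p. $AH\supseteq(1-\varepsilon/8)R\sqrt{2s\Lambda}\,B$.

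**Proof:** We bound $w(H)$ from below by a random average, in the spirit of Maurey's empirical method. Let $k=\lceil m/s\rceil$, let $x^1,\dots,x^k$ be independent and uniform on $\mathcal X$, and put $V=\sum_lx^l$.

Independently, let $\xi^*_1\ge\dots\ge\xi^*_n$ be the ordered absolute values of $n$ standard normals. Form $\xi$ by assigning these values to the coordinates in decreasing order of $|V_j|$, with the signs of the $V_j$. Ties, and signs at zeros, are decided uniformly at random.

The joint law of $(x^1,\dots,x^k,\xi)$ is invariant under signed permutations of the coordinates. Consequently $\xi$ is standard Gaussian. Since these permutations act transitively on $\mathcal X$, the variable $\langle\xi,x^1\rangle$ is independent of $x^1$.

The vector $V$ has at most $2m$ nonzero entries. A given nonzero position of $x^l$ is shared with another summand with probability at most $2m/n$. Moreover $E\xi^*_{2m}\ge(1-o(1))\sqrt{2\Lambda}$: for fixed $\delta\in(0,1)$, the number of $\xi_j^*$ above $(1-\delta)\sqrt{2\Lambda}$ is binomial, and its mean divided by $m$ tends to infinity. Hence

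$$E\langle\xi,x^1\rangle=\frac1kE\langle\xi,V\rangle\ge\frac1k\,E\xi^*_{2m}\,E\|V\|_1\ge(1-o(1))R\sqrt{2s\Lambda}.$$

Define

$$Z=\frac1{k\beta'}\sum_{l=1}^k\mathbf 1\{x^l\in\mathcal G\}\,(z_{x^l}-\bar z).$$

Each vector $z_{x'}-x'-\bar z$ has norm at most $3r$. The exponential moment bound for a Gaussian maximum, conditioned on an event of probability $\beta'$, gives

$$E\big[\langle\xi,z_{x^1}-x^1-\bar z\rangle\bigm|x^1\in\mathcal G\big]\ge-3r\sqrt{2\log(|\mathcal X|/\beta')}\ge-5r\sqrt D$$

for large $n$. Therefore

$$E\langle\xi,Z\rangle\ge(1-o(1))R\sqrt{2s\Lambda}-5r\sqrt D. \tag{8}$$

The summands of $Z$ are independent and centred, so $E\|Z\|_2^2\le4R^2/(k\beta)=o(\rho^2)$. Let $k'$ be the number of $l$ with $x^l\in\mathcal G$, and put

$$\Gamma=\max\Big\{\frac{k'}{k\beta'},\ \frac{\|Z\|_2}{\rho}\Big\}.$$

Then $E\Gamma^2\le1+o(1)$. Also $Z\in\Gamma H$, since $K-\bar z$ is convex and contains $0$. The variable $\max_{h\in H}\langle\xi,h\rangle$ has mean $w(H)$ and variance at most $\rho^2$. By the Cauchy–Schwarz inequality,

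$$E\langle\xi,Z\rangle\le(1+o(1))\,(w(H)+\rho).$$

Combine this with (8), and apply T1(ii) with $t=\sqrt m$. We have $\rho\sqrt m=o(R\sqrt{s\Lambda})$ and $r\sqrt D\le c_0R\sqrt{s\Lambda/\nu}$. The claim follows for small $c_0$. ∎

#### 5.5.2 A shrunken signal almost fits the data

Put $z^0=(1-\theta)z_x+\theta\bar z=(1-\theta)x+e$. The vector $e$ depends only on $x$, and $\|e\|_2\le2r$. Let

$$Q=\{a\in\mathbb R^m:\ a_i=y_i\text{ for }i\in U,\quad\chi_ia_i\ge\tau+r\text{ for }i\notin U\}.$$

**Claim 2:** W.h.p. $\operatorname{dist}(Az^0,Q)^2\le(1-\varepsilon/4)\,2\theta^2R^2s\Lambda$.

**Proof:** Condition on $x$. Let $\delta_i$ be the distance in coordinate $i$, and put $Y_i=r+|\eta_i|+|A^ie|$. We first check that

$$\delta_i\le(\theta R|g_i|+Y_i)\,\mathbf 1\{(1-\theta)R|g_i|\le\tau+Y_i\}. \tag{9}$$

For $i\in U$ we have $\delta_i=|\theta Rg_i+\eta_i-A^ie|$ and $R|g_i|\le\tau+|\eta_i|$, so (9) holds.

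For a positively saturated row, $\delta_i=(\tau+r-(1-\theta)Rg_i-A^ie)_+$. Since $\tau\le Rg_i+\eta_i$, this is at most $\theta R|g_i|+Y_i$. If $g_i\ge0$, then $\delta_i>0$ implies the condition in the indicator. If $g_i<0$, that condition follows from $R|g_i|\le\eta_i$. Negative saturation is symmetric.

Splitting (9) according to whether $Y_i\le\theta^2R|g_i|$ gives $\delta_i^2\le X_i^2+\tilde X_i^2$, where

$$X_i=\theta(1+\theta)R|g_i|\,\mathbf 1\{(1-2\theta)R|g_i|\le\tau\},\qquad\tilde X_i=\frac{2Y_i}\theta\,\mathbf 1\{\theta^2R|g_i|<Y_i\}.$$

Enlarging the interval in $\int_{-b}^bt^2\phi(t)\,dt$ by a factor $\gamma\ge1$ multiplies the integral by at most $\gamma^3$. By the choice of $\theta$,

$$mEX_i^2\le\theta^2(1+\theta)^2(1-2\theta)^{-3}R^2mq_0\le(1-\varepsilon/2)\,2\theta^2R^2s\Lambda.$$

Integration by parts gives $\int_{-b}^bt^4\phi\le3\int_{-b}^bt^2\phi$. Hence $mEX_i^4\le CR^4D$.

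Next, $|A^ie|\le2r(|g_i|+|g_i'|)$ for a standard normal $g_i'$ independent of $g_i$. So $Y_i\le Y_i'+2r|g_i|$, where $Y_i'=r+|\eta_i|+2r|g_i'|$ is independent of $g_i$. As $4r\le\theta^2R$, the event $\tilde X_i\ne0$ forces

$$|g_i|\le\frac{2Y_i'}{\theta^2R}\qquad\text{and}\qquad Y_i\le2Y_i'.$$

Using $\sigma\le r$, we obtain $E\tilde X_i^j\le Cr^{j+1}/R$ for $j=2,4$, with $C$ independent of $c_0$. Therefore

$$mE\tilde X_i^2\le Cc_0^3R^2D,\qquad mE\tilde X_i^4\le CR^4D.$$

The rows are independent, so $\sum_i(X_i^2+\tilde X_i^2)$ has standard deviation $O(R^2\sqrt D)=o(R^2s\Lambda)$. For small $c_0$ its mean is at most $(1-\varepsilon/3)\,2\theta^2R^2s\Lambda$. Chebyshev's inequality proves the claim. ∎

#### 5.5.3 Comparison with the estimate

Since $(1-\varepsilon/8)^2\ge1-\varepsilon/4$, the two claims give $h\in H$ such that $z=z^0+\theta h$ satisfies $Az\in Q$. By (7), $f(z)\le f(z_x)$. For large $n$ we also have

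$$\|z-x\|_2\ge\theta R-2r-\theta\rho>r.$$

Let $\hat x$ be an $f$-estimate with $\|\hat x-x\|_2\le r$. By the definition of $z_x$ we have $f(z)\le f(\hat x)$, and hence $L(\hat x)\le L(z)$.

**(a)** If $\sigma=0$, then $L(z)=0$. So $z$ is also an $f$-estimate, and its error exceeds $r$.

**(b)** If $\sigma>0$, then $L(z)\le-m\log\Phi(r/\sigma)\le me^{-r^2/(2\sigma^2)}$.

**(c)** Since $r\ge c_0R\sqrt{D/n}$, only estimates with error at most $r$ need be considered. Suppose a saturated row had $\chi_iA^i\hat x\le\tau+r/2$. Using $1-\Phi(t)\ge e^{-t^2}$ for large $t$, we would get

$$L(\hat x)\ge1-\Phi\big(r/(2\sigma)\big)\ge e^{-r^2/(4\sigma^2)}>me^{-r^2/(2\sigma^2)},$$

contradicting (b).

Because $R\ge\tau$ and $mr/R\to\infty$, w.h.p. at least $cmr/R$ rows have $\tau\le A^ix\le\tau+r/4$ and $\eta_i\ge0$. These rows are saturated, so $A^i(\hat x-x)\ge r/4$ on each of them. Thus

$$\|A(\hat x-x)\|_2^2\ge cmr^3/R=c\,c_0^3R^2D.$$

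W.h.p. the operator norm of $A$ is at most $2\sqrt n$, and (c) follows. ∎

### 5.6 Proof of Theorem 5: Penalties that depend on the matrix

With $\mathcal X$ as above,

$$\operatorname{conv}\mathcal X=\{z:\|z\|_1\le R\sqrt s,\ \|z\|_\infty\le R/\sqrt s\}.$$

By Lemma 2 there is $c_1>0$ such that, w.h.p., every vector of norm at most $c_1R\sqrt{s\log n}$ equals $Ah$ for some $h$ with $\|h\|_1\le R\sqrt s$ and $\|h\|_\infty\le R\sqrt s/m$. Since $m>s$, such an $h$ lies in $\operatorname{conv}\mathcal X\setminus\mathcal X$.

Fix $A$ with this property and with (2). We may also assume that $|A^ix|\ne\tau$ for all $i$ and all $x\in\mathcal X$, since this holds almost surely.

Given any penalty $f$, let $x$ maximize $f$ on $\mathcal X$, and hence on $\operatorname{conv}\mathcal X$. By (2),

$$\|A_Ux\|_2\le\tau\sqrt{N_\tau(x)}\le C\sqrt{Mm\tau^3/R}+CM^{-1}R\sqrt{s\log n}.$$

Choose $M$ large, and then the constant $c$ of the theorem small. The right side is then at most $c_1R\sqrt{s\log n}$. So some $h\in\operatorname{conv}\mathcal X\setminus\mathcal X$ has $A_Uh=A_Ux$.

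For small $t>0$, the point $x+t(h-x)$ differs from $x$, is consistent with $y$, and has penalty at most $f(x)$. Hence $x$ is not the unique $f$-estimate. ∎
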